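# Linear Transformers are Universal Without Extra Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Vladymyrov et al. (2024) proved that a linear transformer always predicts through an implicit weight vector. We prove a converse in the same architecture, with no auxiliary coordinates. For both full and diagonal attention matrices, we determine exactly which functions of the context this vector can approximate. For polynomial targets, one head suffices at a depth proportional to the dimension of the target space, whatever the accuracy, and this order of depth is optimal. As a consequence, diagonal models approach the Bayes risk of regression with mixed noise, for every context length and every bounded distribution of positive noise levels. In contrast, the infimum of the risk of GD++ is exactly the risk of ridge regression with the best constant penalty. We also show that least squares with condition number $\kappa$ takes $\log_9\kappa+O(1)$ layers at any fixed accuracy.

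## 1 Introduction

Linear attention on regression data is a standard model of in-context learning. A layer can perform a step of gradient descent, and a stack of layers can precondition the data as it goes (von Oswald et al., 2023; Ahn et al., 2023).

The main theorem of Vladymyrov et al. (2024, Theorem 4.1) describes such networks for arbitrary parameters. The prediction at a query $x$ is always $\langle w,x\rangle$, where $w$ depends only on the context. This is a necessary condition, and it leaves open which estimators $w$ occur. Their experiments suggest that the class is rich, since trained models adapt to an unknown noise level even with diagonal parameters. Their guarantee for that problem covers two noise levels and an infinitely long context.

The closest result to a converse is due to Gai et al. (2026), who represent every polynomial of the Gram matrix by linear attention. Their networks keep intermediate results in auxiliary coordinates, and their width and number of heads grow with the target. The model of Vladymyrov et al. has no such storage, so every intermediate result overwrites the data.

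In this paper we show that no storage is needed. We identify the space of polynomials in which $w$ lies, for full and for diagonal parameters, and prove that the coefficients of $w$ can be prescribed freely in this space up to any degree. With one more layer, any such polynomial times the squared norm of the labels is approximated to any accuracy. The depth matches a lower bound up to an absolute constant for diagonal models, and up to a factor depending only on the feature dimension for full models.

We then apply this to mixed noise. Diagonal models get arbitrarily close to the Bayes risk at every finite context length, so full matrices give no advantage in the best achievable loss. The two classes nevertheless differ, as Vladymyrov et al. expected: only full models approximate the Bayes estimator uniformly. Finally, we determine the best loss of the more restricted GD++ model, and the leading constant in the depth needed for least squares.

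## 2 Preliminaries

### 2.1 Linear transformers and implicit weights

The context consists of tokens $e_i=(x_i,y_i)\in\mathbb R^{d+1}$ for $i\le n$. The query token is $(x,0)$ and is not attended to. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $y=(y_i)$, and write
$$
G=\sum_{i=1}^n e_ie_i^\top=\begin{pmatrix}\Sigma&\alpha\\ \alpha^\top&\lambda\end{pmatrix},\qquad \Sigma=X^\top X,\quad \alpha=X^\top y,\quad \lambda=\|y\|^2 .
$$
A layer with heads $(P_k,Q_k)$ acts on every token, and hence on $G$, by
$$
e\mapsto Te,\qquad G\mapsto TGT^\top,\qquad T=I+\sum_kP_kGQ_k. \tag{1}
$$
The prediction is minus the last coordinate of the final query token. It equals $\langle w(G),x\rangle$ for a polynomial map $w$, the *implicit weight*. Degrees refer to the entries of $G$, and $[f]_N$ denotes the part of $f$ of degree at most $N$.

We use the three classes of Vladymyrov et al. In FULL, the matrices are arbitrary. In DIAG, each head has $P=\operatorname{diag}(p_xI,p_y)$ and $Q=\operatorname{diag}(q_xI,q_y)$, so a layer is described by four numbers:
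$$
T=\begin{pmatrix}I+\omega_{xx}\Sigma&\omega_{xy}\alpha\\ \omega_{yx}\alpha^\top&1+\omega_{yy}\lambda\end{pmatrix}. \tag{2}
$$
GD++ is the subclass with $\omega_{xy}=\omega_{yy}=0$.

The *moments* of the context are $\mu_j=y^\top(XX^\top)^jy$. Thus $\mu_0=\lambda$, and $\mu_j=\alpha^\top\Sigma^{j-1}\alpha$ for $j\ge1$. Standard basis vectors are written $\delta_i$.

### 2.2 Regression with mixed noise

Each context has a noise variance $\tau$ drawn from a distribution $\pi$ on $(0,\tau_{\max}]$. Draw $w_0,x_1,\dots,x_n,x$ independently from $N(0,I)$, and set $y_i=\langle w_0,x_i\rangle+\xi_i$ with independent $\xi_i\sim N(0,\tau)$. This includes uniform and categorical noise. The loss is
$$
\mathcal L(w)=\mathbb E\langle w-w_0,x\rangle^2=\mathcal L(w_B)+\mathbb E\|w-w_B\|^2,\qquad w_B=\mathbb E[w_0\mid X,y]. \tag{3}
$$
No predictor of any form has loss below the *Bayes risk* $\mathcal L(w_B)$.

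## 3 Related work

**Expressivity of linear attention.** Gai et al. (2026) prove that unrestricted heads generate, as a formal Lie algebra, all Gram-polynomial vector fields of positive degree. They also represent targets of degree $N$ exactly at the optimal depth $\lceil\log_3(2N+1)\rceil$, using auxiliary feature blocks, many heads and a linear readout. Their Lie theorem suggests qualitative density for FULL, but it gives no depth bound at width $d+1$ and does not cover DIAG. Our Theorem 4.1 supplies both, and shows that logarithmic depth is impossible at this width. The degree bound in part (a) is known and appears in their paper. Our spanning step for FULL resembles their induction with radial fields.

**Universality of other transformers.** Furuya et al. (2024) prove universal approximation with softmax attention and MLPs. Marcotte and Bruna (2026) prove interpolation of finitely many sequences with softmax attention alone.

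**Bayes optimality in context.** Bai et al. (2023) obtain nearly optimal risk for mixed noise by in-context model selection, using nonlinear transformers with additional coordinates. Kumano (2026) shows that linear transformers attain the robust Bayes error for a family of Gaussian mixtures as the context length grows.

**Depth for least squares.** Fu et al. (2023) implement Newton's iteration, and Vladymyrov et al. prove that GD++ needs at most $O(\log\kappa+\log\log(1/\epsilon))$ layers. Gatmiry et al. (2024) prove an $\Omega(\log\kappa)$ lower bound by rescaling the data, an argument that we reuse. For large $\kappa$, the construction of Vladymyrov et al. gains a factor of about $9/4$ per layer. Optimally scaled cubic Newton–Schulz steps gain about $27/4$ (Chen and Chow, 2014; Grishina et al., 2025).

**Techniques.** Linearizing around a nontrivial trajectory with zero output follows the return method (Coron, 2007). Our generic rank argument is in the spirit of discrete-time accessibility (Albertini and Sontag, 1993). Extracting a leading term by rescaling comes from border complexity (Bini, 1980). Dimension counting for polynomial networks appears in Kileel et al. (2019).

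## 4 Linear transformers realize every admissible weight vector

Let $\mathcal A=\mathbb R[\Sigma,\mu_0,\mu_1,\dots]$ be the commutative algebra of matrix-valued functions of $G$ generated by $I$, $\Sigma$ and the $\mu_jI$. Define the space of *admissible* polynomials by
$$
\mathcal P=\begin{cases}\{\text{polynomial maps } G\mapsto p(G)\in\mathbb R^d \text{ with } p(0)=0\}&\text{for FULL},\\ \{F\alpha: F\in\mathcal A\}&\text{for DIAG}.\end{cases}
$$
Let $\mathcal P_N$ be the subspace of degree at most $N$, and let $D_N=\dim\mathcal P_N$.

**Theorem 4.1.** *Let $d,N\ge1$. Put $L_N=D_N$ for FULL and $L_N=2D_N+N$ for DIAG. The following hold in each class.*

*(a) The implicit weight of any $L$-layer model lies in $\mathcal P$ and has degree at most $(3^L-1)/2$.*

*(b) For every $p\in\mathcal P_N$, some single-head model with $L_N$ layers has $[w]_N=p$.*

*(c) For every $p\in\mathcal P_N$, there are single-head models with $L_N+1$ layers whose implicit weights converge to $\lambda p$ in all coefficients, of all degrees. For FULL the same holds for $\operatorname{tr}(G)\,p$ if the last layer has $d+1$ heads.*

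*(d) With any number of heads, each of (b) and (c) requires at least $D_N/4$ layers for DIAG, and at least $D_N/(d+1)^4$ layers for FULL.*

*The DIAG models in (b) and (c) have $\omega_{xy}=0$ in every layer.*

The parameters do not depend on $n$, and the depth in (c) does not depend on the accuracy. Since $D_N\ge N$, the optimal depth for DIAG lies between $D_N/4$ and $3D_N+1$ for all $d$ and $N$. The dimensions are as follows.

**Lemma 4.2.** *For FULL, $D_N=d\binom{N+M}{M}-d$ with $M=(d+1)(d+2)/2$. For DIAG, $D_N=\Theta_d(N^{2d+1})$, and $D_N\le e^{O(\sqrt N)}$ uniformly in $d$.*

The construction never restores the data. It moves them along a generic trajectory and adds a very small term to the prediction at each step. We show that each step contributes a new independent polynomial until $\mathcal P_N$ is filled. The last layer then magnifies the accumulated prediction, which produces the factor $\lambda$.

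This factor does not restrict uniform approximation, and we obtain a complete description of the estimators in each class.

**Theorem 4.3.** *Let $\mathcal K$ be a compact set of positive semidefinite matrices, and let $f:\mathcal K\to\mathbb R^d$ be continuous.*

*(a) $f$ is a uniform limit of FULL implicit weights if and only if $0\notin\mathcal K$ or $f(0)=0$. One head suffices if $f$ vanishes wherever $\lambda=0$.*

*(b) $f$ is a uniform limit of DIAG implicit weights if and only if $f(G)=h_\mu(\Sigma)\alpha$, where $h_\mu$ is a real polynomial that depends on $G$ only through the moments $\mu=(\mu_0,\mu_1,\dots)$. One head with $\omega_{xy}=0$ always suffices.*

Thus DIAG computes exactly the spectral filters that can be selected from the moments. When $\omega_{xy}=0$, the momentum vector $u^l$ in the analysis of Vladymyrov et al. vanishes. Momentum may save layers, but it does not enlarge the class of limits.

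## 5 Optimality of diagonal attention matrices

The mixed noise problem has unbounded inputs, so approximation on compact sets does not control its loss. Convergence of coefficients at a fixed depth does, and Theorem 4.1(c) provides it.

**Theorem 5.1.** *Fix any $n,d\ge1$ and any noise distribution $\pi$ as in Section 2.2.*

*(a) The infimum of $\mathcal L$ over single-head DIAG models with $\omega_{xy}=0$ is the Bayes risk.*

*(b) Suppose $n>d$. For each $\zeta>0$ there are a set of contexts of probability at least $1-\zeta$ and a constant $C=C(n,d,\pi,\zeta)$ with the following property. For every $0<\epsilon\le1/2$, such a model with at most $C\log^{2d+1}(1/\epsilon)$ layers satisfies $\|w-w_B\|\le\epsilon$ on that set.*

At the price of more layers, this removes both the limit $n\to\infty$ and the restriction to two noise levels from Theorem 5.2 of Vladymyrov et al.

### 5.1 Where DIAG and FULL differ

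The posterior of the noise depends on all eigenvalues of $\Sigma$. A DIAG model cannot see those whose eigenspaces are orthogonal to $\alpha$. Such contexts have probability zero, but they prevent uniform approximation.

**Theorem 5.2.** *Let $n>d\ge2$, and suppose that $\pi$ is not a point mass. Single-head FULL models approximate $w_B$ uniformly on every compact set of positive definite matrices. In contrast, there are positive definite $G_1,G_2$ and $c>0$ such that every model with diagonal parameter matrices, of any depth, has $\max_i\|w(G_i)-w_B(G_i)\|\ge c$.*

### 5.2 GD++ and ridge regression

**Theorem 5.3.** *Let $\bar\tau=\mathbb E\tau$. The infimum of $\mathcal L$ over GD++ models equals the loss of $(\Sigma+\bar\tau I)^{-1}\alpha$, which is the best ridge estimator with a constant penalty. Under the assumptions of Theorem 5.2, this loss strictly exceeds the Bayes risk.*

This explains an observation in Table 1 of Vladymyrov et al., where seven-layer GD++ and constant ridge regression agree to three decimals in eight of the nine noisy settings. In the ninth, the reported GD++ loss is the smaller one. The theorem rules this out for population losses with an optimally tuned penalty.

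### 5.3 GD++ and least squares

For $\kappa>1$ and $0<\epsilon<1$, let $L^*$ be the least depth of any linear transformer that satisfies $\|w-w^*\|\le\epsilon\|w^*\|$ whenever the eigenvalues of $\Sigma$ lie in a given interval $[\Lambda/\kappa,\Lambda]$. Here $w^*=\Sigma^{-1}\alpha$.

**Theorem 5.4.** *We have*
$$
\log_3\big((\sqrt\kappa-1)\ln(1/\epsilon)\big)\le L^*\le\big\lceil\log_3(\sqrt\kappa/\epsilon)\big\rceil,
$$
*and GD++ achieves the upper bound. In particular, $L^*=\log_9\kappa+O_\epsilon(1)$.*

At fixed accuracy, the optimal gain per layer is therefore $9$, and full matrices or more heads save only a bounded number of layers. For very small $\epsilon$, the $\log\log(1/\epsilon)$ upper bound of Vladymyrov et al. remains the better one.

## 6 Conclusions

We have characterized the implicit weights of linear transformers at width $d+1$ and found the order of depth needed to realize all polynomial targets of a given degree. For mixed noise, GD++ stops at constant ridge regression, and adding the single parameter $\omega_{yy}$ to each layer closes the gap to the Bayes risk.

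These results concern representation in exact arithmetic and make no claim about training. The last layer in Theorem 4.1(c) has large weights. The lower bound concerns all of $\mathcal P_N$, so particular targets may be much cheaper. It remains open whether the Bayes estimator can be approximated at depth polynomial in $n$, $d$ and $\log(1/\epsilon)$ at this width.

## A Proofs from Sections 4 and 5

Polynomial identities in $G$ may be checked on positive definite matrices, each of which is the Gram matrix of some context. The spaces $\mathcal A$ and $\mathcal P$ are spanned by homogeneous elements, so they are closed under truncation.

### A.1 Proof of Theorem 4.1

The main work is in the following lemma, which we prove in Section A.2.

**Lemma A.1.** *In each class there is a family of single-head models with $L_N$ layers and bounded parameters whose truncated weights $[w]_N$ cover a neighborhood of $0$ in $\mathcal P_N$. For DIAG these models have $\omega_{xy}=0$.*

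*Part (a).* Suppose the product of the first $l$ matrices $T$ has degree at most $N_l$. The current Gram matrix then has degree at most $2N_l+1$, so we may take $N_{l+1}=3N_l+1$ and $N_0=0$. This gives the degree bound. At $G=0$ every $T$ is the identity, so $w(0)=0$.

For DIAG, consider the matrices
$$
\begin{pmatrix}F+\sum_iu_iv_i^\top&u\\ v^\top&f\end{pmatrix},\qquad F\in\mathcal A,\quad u,v,u_i,v_i\in\mathcal P,\quad f\in\mathbb R[\mu].
$$
The inner product of two elements of $\mathcal P$ lies in $\mathbb R[\mu]$. Hence this set is closed under sums, products and transposes. It contains $I$, $G$ and all DIAG parameter matrices, so by (1) it contains the product of all the matrices $T$. The lower left block of that product is $-w^\top$.

*Part (b).* By (1) and induction, multiplying every $P_k$ by $t$ replaces $w(G)$ by $w(tG)$. We call this *dilation*. For large $t$, the polynomial $p(G/t)$ lies in the neighborhood of Lemma A.1. Take a model with this truncated weight and dilate it by $t$.

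*Part (c).* Choose $\eta>0$ so small that $\eta t^Np(G/t)$ lies in that neighborhood for all $0<t\le1$. Take a model of the family with this truncated weight and dilate it by $t$. The undilated parameters are bounded, so the resulting weight and output Gram matrix satisfy
$$
w(G)=\eta t^Np(G)+O(t^{N+1}),\qquad G_{\rm out}=G+O(t),
$$
coefficient by coefficient. Append the layer $P=(\eta t^N)^{-1}\delta_{d+1}\delta_{d+1}^\top$, $Q=\delta_{d+1}\delta_{d+1}^\top$. It multiplies the last coordinate of every token by $1+\lambda_{\rm out}/(\eta t^N)$. The new weight is
$$
\big(\eta t^N+\lambda+O(t)\big)\big(p+O(t)\big)=\lambda p+O(t).
$$
Let $t\to0$. To replace $\lambda$ by $\operatorname{tr}G$, use the heads $P_k=(\eta t^N)^{-1}\delta_{d+1}\delta_k^\top$, $Q_k=\delta_k\delta_{d+1}^\top$ for $k\le d+1$.

*Part (d).* A layer is determined by the linear map $G\mapsto T-I$. This takes $k=4$ numbers for DIAG and at most $k=(d+1)^4$ for FULL. The weights of $L$-layer models therefore lie in a polynomial image of $\mathbb R^{kL}$ in a finite-dimensional space. A polynomial image of $\mathbb R^{kL}$ is semialgebraic of dimension at most $kL$, and so is its closure (Bochnak et al., 1998, §2.8). The same applies to the truncated weights. Each of $\mathcal P_N$, $\lambda\mathcal P_N$ and $\operatorname{tr}(G)\mathcal P_N$ has dimension $D_N$, so $kL\ge D_N$. ∎

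### A.2 Proof of Lemma A.1

We first show that a generic trajectory gains one dimension at every step.

**Lemma A.2.** *Let $V$ be a real vector space of dimension $D$. Let $U_\theta\in GL(V)$ and $\phi_\theta\in V$ depend polynomially on $\theta\in\mathbb R^k$. Suppose no proper subspace contains all $\phi_\theta$ and is invariant under all $U_\theta$. Then for almost every $(\theta_1,\dots,\theta_D)$, the vectors*
$$
v_j=U_{\theta_1}\cdots U_{\theta_{j-1}}\phi_{\theta_j},\qquad j=1,\dots,D,
$$
*form a basis of $V$.*

*Proof.* Draw $\theta_1,\theta_2,\dots$ independently from a standard Gaussian, and define $v_j$ for all $j$. Let $r$ be the largest integer such that $v_1,\dots,v_r$ are independent for some choice of parameters. A nonzero polynomial is almost surely nonzero. So almost surely $v_1,\dots,v_r$ are independent, and by maximality $v_{r+1}$ lies in their span $W$.

Apply this to the shifted sequence $\theta_{i+1},\theta_{i+2},\dots$ and multiply by $U_{\theta_1}\cdots U_{\theta_i}$. Almost surely, $v_{i+r+1}\in\operatorname{span}(v_{i+1},\dots,v_{i+r})$ for all $i$, so every $v_j$ lies in $W$.

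By Fubini's theorem we can fix $\theta_1,\dots,\theta_r$ so that this holds for almost every continuation. By continuity it then holds for every continuation. Thus $(U_{\theta_1}\cdots U_{\theta_r})^{-1}W$ contains every vector $U_{\vartheta_1}\cdots U_{\vartheta_j}\phi_\vartheta$ with $j\ge0$. These vectors span an invariant subspace containing all $\phi_\vartheta$, which must be $V$. Hence $r=D$. ∎

We will use the fact that if a polynomial function of $\theta$ takes its values in a subspace, then its coefficients lie in that subspace.

**The FULL case.** Identify $p\in V=\mathcal P_N$ with the function $\langle p(G),x\rangle$. Let $\theta=(P,Q,z)$, where the last row of $P$ is zero and $z\in\mathbb R^{d+1}$. The layer $(P,Q)$ leaves all labels unchanged. It therefore acts on the Gram matrix and the query $(x,0)$ through a polynomial map $\Gamma_\theta(G,x)$. Define
$$
U_\theta f=[f\circ\Gamma_\theta]_N,\qquad \phi_\theta(G,x)=z^\top GQ\begin{pmatrix}x\\0\end{pmatrix}.
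$$
For homogeneous $f$, all terms of $f\circ\Gamma_\theta-f$ have higher degree than $f$. So $U_\theta$ is invertible, and $[f\circ\Gamma_\theta]_N=U_\theta[f]_N$ for every $f\in\mathcal P$.

Let $W$ be an invariant subspace containing all $\phi_\theta$. It contains every $G_{jk}\,x(i)$, where $x(i)$ is the $i$-th coordinate of $x$. For $i\le d$, the layer $P=t\delta_i\delta_j^\top$, $Q=\delta_k\delta_i^\top$ multiplies coordinate $i$ of every token by $1+tG_{jk}$. It sends a monomial $f$ containing $x(i)$ to $(1+tG_{jk})^rf$, where $r\ge1$ counts the occurrences of the index $i$ in $f$. If $f\in W$ has degree less than $N$, the coefficient of $t$ shows that $G_{jk}f\in W$. By induction on the degree, $W=V$.

Choose $\theta_j=(P_j,Q_j,z_j)$ for $j\le D_N$ as in Lemma A.2, and let layer $j$ be $(P_j-c_j\delta_{d+1}z_j^\top,\,Q_j)$. If $G_j$ and $q_j$ are the Gram matrix and the query token entering this layer, then
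$$
\langle w,x\rangle=\sum_jc_j\,z_j^\top G_jQ_jq_j .
$$
At $c=0$ we therefore have $w=0$ and $\partial[w]_N/\partial c_j=v_j$. These vectors form a basis. By the inverse function theorem, a bounded neighborhood of $c=0$ gives the required family.

**The DIAG case.** Write $(a,b,g)$ for the layer with $\omega_{xx}=a$, $\omega_{xy}=0$, $\omega_{yx}=b$ and $\omega_{yy}=g$. One head realizes it if $g=0$, by $(p_x,p_y,q_x,q_y)=(a,b,1,0)$, or if $a=0$, by $(0,1,b,g)$. With $K=XX^\top$, it acts by
$$
\Sigma\mapsto\Sigma(I+a\Sigma)^2,\qquad K\mapsto K(I+aK)^2,\qquad y\mapsto\big((1+g\lambda)I+bK\big)y. \tag{4}
$$
In particular, the new moments are polynomials in the old ones. We need two facts about these layers.

**Lemma A.3.** *Consider layers $(a_l,b_l,g_l)$, and let $\Sigma_l,\lambda_l$ be the values entering layer $l$. As formal power series in $G$,*
$$
\Sigma w=\rho\,(I-R)\,\alpha,\qquad \rho=\prod_l(1+g_l\lambda_l),\qquad R=\prod_l\Big(I+\frac{b_l\Sigma_l}{1+g_l\lambda_l}\Big). \tag{5}
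$$
*Moreover, $\rho(I-R)$ is a polynomial and lies in $\Sigma\mathcal A$.*

*Proof.* By induction, a token $(x',y')$ has become $(Hx',\ \rho y'-\langle w,x'\rangle)$ on entering layer $l$. Here $H$ is a real polynomial in $\Sigma$, and $\rho,w$ refer to the preceding layers. Put $z=\rho\alpha-\Sigma w$. Then $\Sigma_l=H^2\Sigma$ and the current value of $\alpha$ is $Hz$. By (2), layer $l$ makes the replacements
$$
H\mapsto(I+a_l\Sigma_l)H,\qquad \rho\mapsto(1+g_l\lambda_l)\rho,\qquad w\mapsto(1+g_l\lambda_l)w-b_lH^2z .
$$
Hence $z\mapsto((1+g_l\lambda_l)I+b_l\Sigma_l)z$. Initially $z=\alpha$, which proves (5). The last claim follows from $\lambda_l\in\mathbb R[\mu]$ and $\Sigma_l\in\Sigma\,\mathbb R[\Sigma]$. ∎

**Lemma A.4.** *Let $\varphi_i$ be the $i$-th iterate of $\varphi(s)=s(1+s)^2$, with $\varphi_0(s)=s$. Then $\varphi_0,\dots,\varphi_{N-1}$ form a basis of $s\mathbb R[s]$ modulo $s^{N+1}$.*

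*Proof.* Let $\Phi f=f\circ\varphi$. The lowest term of $(\Phi-I)s^k$ is $2ks^{k+1}$. So $(\Phi-I)^js$, which is a combination of $\varphi_0,\dots,\varphi_j$, has lowest term $2^jj!\,s^{j+1}$. ∎

Let $V$ consist of the elements of $\Sigma\mathcal A$ of degree at most $N$. The map $\Sigma F\mapsto F\alpha$ preserves degrees and sends $V$ onto $\mathcal P_N$. It is also injective. Indeed, $F\alpha=0$ implies $F\Sigma^k\alpha=0$ for all $k$, and the vectors $\Sigma^k\alpha$ span $\mathbb R^d$ for generic $G$. Thus $\dim V=D_N$, and by (5) it suffices to make $[\rho(I-R)]_N$ cover a neighborhood of $0$ in $V$.

*Step 1: blocks.* For $\theta=(a,b,g)$ and $c\in\mathbb R$, a *block* is the layer $(a,b,0)$ followed by the layer $(0,c,g)$. Let $\Gamma_\theta$ be its action on $G$ when $c=0$, and let $\Sigma',\lambda'$ be the values between its two layers. Define
$$
U_\theta F=[F\circ\Gamma_\theta]_N,\qquad \phi_\theta=\Big[\frac{\Sigma'}{1+g\lambda'}\Big]_N .
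$$
By (4), $U_\theta$ maps $V$ to itself and $\phi_\theta\in V$. Both are polynomial in $\theta$. As in the FULL case, $U_\theta$ is invertible and compatible with truncation.

*Step 2: spanning.* Let $W$ be an invariant subspace containing all $\phi_\theta$. In this step we discard terms of degree above $N$. Setting $a=b=0$ and expanding in $g$ gives $\Sigma,\mu_0\Sigma\in W$.

Composition with $\Gamma_\theta$ is an algebra homomorphism of $\mathcal A$, equal to the identity at $\theta=0$. Its partial derivatives at $0$ are therefore derivations, and they preserve $W$. By (4), after division by $2$ they are
$$
\begin{aligned}
A&:\ \Sigma\mapsto\Sigma^2, &\mu_j&\mapsto j\mu_{j+1},\\
B&:\ \Sigma\mapsto0, &\mu_j&\mapsto\mu_{j+1},\\
C_0&:\ \Sigma\mapsto0, &\mu_j&\mapsto\mu_0\mu_j .
\end{aligned}
$$
Set $C_{k+1}=BC_k-C_kB$. By induction, $C_k$ is the derivation with $\Sigma\mapsto0$ and $\mu_j\mapsto\mu_k\mu_j$.

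Now $B^j(\mu_0\Sigma)=\mu_j\Sigma$, and $C_k$ multiplies a monomial with $r$ moment factors by $r\mu_k$. Hence $f\Sigma\in W$ for every $f\in\mathbb R[\mu]$. Finally,
$$
A(f\Sigma^k)=kf\Sigma^{k+1}+(Af)\Sigma^k,
$$
and $Af\in\mathbb R[\mu]$. Induction on $k$ gives $W=V$, so Lemma A.2 applies.

*Step 3: returning the output to zero.* Take $D_N$ blocks with parameters $(\theta_j,c_j)$, followed by the $N$ layers $(1,\beta_i,0)$ for $0\le i<N$. This is a single-head model with $2D_N+N$ layers. Write $\Theta=(\theta_j)_j$.

When $c=0$, we have $R=r_{\Theta,\beta}(\Sigma)$ for a real polynomial $r_{\Theta,\beta}$ with constant term $1$. Its coefficients are polynomial in $(\Theta,\beta)$, and
$$
r_{0,\beta}=\prod_{i<N}(1+\beta_i\varphi_i).
$$
By Lemma A.4, the map $\beta\mapsto[r_{0,\beta}-1]_N$ vanishes at $0$ and has an invertible derivative there. The implicit function theorem gives, for every small $\Theta$, a vector $\beta$ with $[r_{\Theta,\beta}]_N=1$. Fix a small $\Theta$ for which the vectors $v_j$ of Lemma A.2 form a basis, and fix the corresponding $\beta$. Then $[R]_N=I$ at $c=0$.

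*Step 4: the derivative in $c$.* The matrices $\Sigma_l$ do not depend on $c$. So the only factors of $R$ that depend on $c$ come from the second layers of the blocks. They have the form $I+c_j\Sigma_l/(1+g_j\lambda_l)$. The dependence of $\lambda_l$ on $c$ contributes only at second order, since it is multiplied by $c_j$. At $c=0$, the truncation of $\Sigma_l/(1+g_j\lambda_l)$ is $v_j$. Using $[R]_N=I$, we obtain at $c=0$
$$
[\rho(I-R)]_N=0,\qquad \frac{\partial}{\partial c_j}[\rho(I-R)]_N=-[\rho v_j]_N .
$$
The polynomial $\rho\in\mathbb R[\mu]$ has constant term $1$, so truncated multiplication by $\rho$ is invertible on $V$. The derivatives therefore form a basis, and the inverse function theorem completes the proof of Lemma A.1. ∎

### A.3 Proof of Lemma 4.2

The formula for FULL counts monomials in $M$ variables.

For DIAG, $\mathcal P_N$ is spanned by elements $f\Sigma^k\alpha$, where $k<N$ and $f$ is a monomial in the moments of degree less than $N$. Since $\mu_j$ has degree $j+1$, such monomials correspond to integer partitions. Hence $D_N$ is at most $N^2$ times the number of partitions of $N$, which is $e^{O(\sqrt N)}$.

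By the Cayley–Hamilton theorem, each of these elements is a combination of $\alpha,\dots,\Sigma^{d-1}\alpha$. Its coefficients are polynomials of degree $O(N)$ in $\mu_0,\dots,\mu_d$ and the $d$ coefficients of the characteristic polynomial of $\Sigma$. So $D_N=O_d(N^{2d+1})$.

Conversely, take $\Sigma=\operatorname{diag}(s_i)$, so that $\mu_{k+1}=\sum_i\alpha_i^2s_i^k$. Up to column scaling, the Jacobian of $(\mu_1,\dots,\mu_{2d})$ in the variables $(\alpha_i^2,s_i)$ is a confluent Vandermonde matrix. It is nonsingular when the $s_i$ are distinct and all $\alpha_i\ne0$. Since $\mu_0=\lambda$ is a free variable, $\mu_0,\dots,\mu_{2d}$ are algebraically independent. Their monomials of degree less than $N$, multiplied by $\alpha$, give $\Omega_d(N^{2d+1})$ independent elements. ∎

### A.4 Proof of Theorem 4.3

We use the Stone–Weierstrass argument for modules (Nachbin, 1967). Let $\chi(G)=G$ for FULL, and let $\chi(G)=\mu\in\mathbb R^{\mathbb N}$ for DIAG. In both cases $\chi(\mathcal K)$ is compact and metrizable. Let $\mathcal Q$ be $\lambda\mathcal P$, or $\operatorname{tr}(G)\mathcal P$ for FULL with several heads. By Theorem 4.1(c), elements of $\mathcal Q$ are uniform limits of implicit weights. The space $\mathcal Q$ is closed under multiplication by polynomials in the coordinates of $\chi$.

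Under the stated conditions, $f$ agrees on each fiber $\chi^{-1}(z)\cap\mathcal K$ with some $q_z\in\mathcal Q$. For FULL, a fiber is one point, and either the prefactor is nonzero there or $f$ vanishes there. For DIAG, $\lambda$ is constant on the fiber. If this constant is positive, we divide $h_z$ by it. If it is zero, then $\alpha=0$ and $f=0$.

Fix $\epsilon>0$. The image under $\chi$ of $\{G\in\mathcal K:\|f-q_z\|\ge\epsilon\}$ is compact and omits $z$. The complements of these images form an open cover of $\chi(\mathcal K)$. Choose a finite subcover, indexed by points $z_i$, and a subordinate partition of unity $\psi_i$. Then $\sum_i(\psi_i\circ\chi)q_{z_i}$ is within $\epsilon$ of $f$. Approximating each $\psi_i$ by a polynomial gives an element of $\mathcal Q$ within $2\epsilon$ of $f$. This proves sufficiency.

Necessity for FULL follows from $w(0)=0$. For DIAG, consider the measure that places mass $\alpha_i^2$ at each eigenvalue $s_i$ of $\Sigma$, where $\alpha_i$ are the coordinates of $\alpha$ in an orthonormal eigenbasis. It is finitely supported and has moments $\mu_1,\mu_2,\dots$, so it is constant on each fiber. The vector $h(\Sigma)\alpha$ depends on $h$ only through its values on the support of this measure. The restrictions of $\mathcal P$ to a fiber therefore form the finite-dimensional space $\{h(\Sigma)\alpha\}$, which is closed under uniform limits. ∎

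### A.5 Proof of Theorem 5.1

Call $q(X,y)\in\mathbb R^d$ *equivariant* if $q(UXV^\top,Uy)=Vq(X,y)$ for all orthogonal $U$ and $V$. The data distribution is invariant under these transformations, with $w_0\mapsto Vw_0$, so $w_B$ is equivariant.

Equivariant polynomials can involve the traces $\operatorname{tr}\Sigma^k$, which are not among the generators of $\mathcal A$. One fixed multiplier removes this obstacle. Let $r=\min(n,d)$ and $\Delta=\det(\mu_{i+j+1})_{0\le i,j<r}$.

**Lemma A.5.** *Almost surely $\lambda\Delta>0$. If $q$ is an equivariant polynomial, then $\Delta q$ agrees on all contexts of length $n$ with an element of the DIAG space $\mathcal P$.*

*Proof.* Let $s_1,\dots,s_r$ be the largest eigenvalues of $\Sigma$, and let $\alpha_1,\dots,\alpha_r$ be the corresponding coordinates of $\alpha$. Since $\alpha$ lies in the range of $\Sigma$, we have $\mu_{k+1}=\sum_{m\le r}\alpha_m^2s_m^k$. For nonnegative integers $k_0,\dots,k_{r-1}$, factoring the matrix gives
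$$
\det(\mu_{i+k_j+1})_{i,j}=\Big(\prod_m\alpha_m^2\Big)\det(s_m^{i})_{m,i}\,\det(s_m^{k_j})_{m,j}. \tag{6}
$$
In particular, $\Delta=\prod_m\alpha_m^2\prod_{m<m'}(s_m-s_{m'})^2$ is a nonnegative, nonzero polynomial in $(X,y)$. The data have a density, so $\lambda\Delta>0$ almost surely.

If $f$ is a symmetric polynomial in $s_1,\dots,s_r$, then $f\det(s_m^j)$ is alternating. It is therefore a linear combination of determinants $\det(s_m^{k_j})$. By (6), $\Delta f\in\mathbb R[\mu]$.

The first fundamental theorem for the orthogonal group states that its invariant tensors are spanned by complete pairings of indices (Weyl, 1939). Apply it to $O(n)$ and to $O(d)$. The invariant $\langle q(X,y),x\rangle$ is then a combination of complete contractions of copies of $X$ and $y$ with one copy of $x$. The connected components of a contraction are cycles $\operatorname{tr}\Sigma^k$, paths $\mu_j$ from $y$ to $y$, and one path $x^\top\Sigma^k\alpha$. A product of traces is symmetric in $s_1,\dots,s_r$, so multiplication by $\Delta$ turns it into a polynomial in the moments. ∎

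*Part (a).* Let $Z=(X,y)$. Since $\|Xw_0\|\le(\|X\|_F^2+\|w_0\|^2)/2$ and $\tau$ is bounded, $\mathbb E e^{c\|Z\|}<\infty$ for some $c>0$.

We claim that the functions $\lambda\Delta q$, with $q$ a polynomial in $Z$, are dense in $L^2$. It suffices to treat one coordinate. Suppose $f\in L^2$ is orthogonal to all of them. The signed measure $f\lambda\Delta\,d\mathbb P$ then has all moments zero. By Cauchy–Schwarz, its total variation has a finite exponential moment. Its Fourier transform is thus real-analytic with zero Taylor series at the origin, so the measure is zero. As $\lambda\Delta>0$ almost surely, $f=0$.

Choose $q$ with $\|\lambda\Delta q-w_B\|_{L^2}<\epsilon$. Averaging $V^\top f(UXV^\top,Uy)$ over the two orthogonal groups is a contraction of $L^2$. It fixes $w_B$, preserves polynomials and commutes with multiplication by $\lambda\Delta$. So we may take $q$ to be equivariant.

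By Lemma A.5, $\Delta q$ agrees with some $p\in\mathcal P$. By Theorem 4.1(c), $\lambda p$ is a coefficientwise limit of implicit weights of one fixed depth. Their degrees are bounded and $G$ has finite moments of all orders, so they also converge in $L^2$. Equation (3) finishes the proof.

*Part (b).* Given $X$ and $\tau$, the labels have law $N(0,XX^\top+\tau I)$. Therefore
$$
w_B=\frac{\int\ell_\tau\,(\Sigma+\tau I)^{-1}\alpha\,d\pi}{\int\ell_\tau\,d\pi},\qquad
\ell_\tau=\frac{\exp\Big(-\dfrac{\lambda-\alpha^\top(\Sigma+\tau I)^{-1}\alpha}{2\tau}\Big)}{\tau^{(n-d)/2}\det(\Sigma+\tau I)^{1/2}}. \tag{7}
$$
Take a small complex neighborhood of a positive definite $G$. On it, $(\Sigma+\tau I)^{-1}$ and $\det(\Sigma+\tau I)^{-1/2}$ are holomorphic and bounded, uniformly for $\tau\in[0,\tau_{\max}]$. The real part of $\lambda-\alpha^\top(\Sigma+\tau I)^{-1}\alpha$ is uniformly positive there, because $\lambda-\alpha^\top\Sigma^{-1}\alpha>0$ at the center. So $\ell_\tau$ is holomorphic and bounded uniformly in $\tau$. It follows that $w_B$ is real-analytic on positive definite matrices.

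For small $\eta>0$, the compact invariant set $\mathcal K=\{\eta I\preceq G\preceq\eta^{-1}I,\ \Delta\ge\eta\}$ has probability at least $1-\zeta$. We use the following form of the Bernstein–Walsh theorem (Siciak, 1981): a function that is real-analytic near a compact subset of a Euclidean space can be approximated there by polynomials of degree $N$ with error $O(\varrho^N)$, for some $\varrho<1$.

Apply this to $w_B/(\lambda\Delta)$ on $\mathcal K$, and average over $O(d)$. We obtain an equivariant polynomial $q(G)$ of degree $O(\log(1/\epsilon))$ with $\|\lambda\Delta q-w_B\|\le\epsilon/2$ on $\mathcal K$. Since $n>d$, the Gram matrices of contexts have nonempty interior, so Lemma A.5 gives $\Delta q\in\mathcal P$. Its degree is $O(\log(1/\epsilon))$. Theorem 4.1(c) and Lemma 4.2 now give the claimed depth. ∎

### A.6 Proof of Theorem 5.2

The first claim follows from the continuity of $w_B$ and Theorem 4.3(a).

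For the second, take $\alpha=\delta_1$ and $\lambda=2$, with $\Sigma=I$ in $G_1$ and $\Sigma=I+\delta_2\delta_2^\top$ in $G_2$. Both matrices are positive definite. Both are block diagonal with respect to the index set $\{1,d+1\}$ and its complement, and they agree on the first block. Layers with diagonal parameters act on the two blocks separately, so $w(G_1)=w(G_2)$.

By (7), $w_B(G_i)$ is $\delta_1$ times the posterior mean of $1/(1+\tau)$. The posterior at $G_2$ is the posterior at $G_1$ reweighted by $\sqrt{(1+\tau)/(2+\tau)}$. This function is strictly increasing, while $1/(1+\tau)$ is strictly decreasing. Their covariance is negative under any distribution other than a point mass. Hence $w_B(G_1)\ne w_B(G_2)$, and we take $c$ to be half of their distance. ∎

### A.7 Proof of Theorem 5.3

For GD++, equation (5) becomes
$$
w=h(\Sigma)\alpha,\qquad h(s)=\frac{1-R(s)}{s},\qquad R(s)=\prod_{l=0}^{L-1}(1+b_ls_l), \tag{8}
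$$
where $s_0=s$ and $s_{l+1}=s_l(1+a_ls_l)^2$. We will use the schedule $a_l=-\frac43\,9^l/\Lambda$. For $s=\Lambda\sin^2\vartheta$, the triple angle formula gives by induction
$$
s_l=9^{-l}\Lambda\sin^2(3^l\vartheta),\qquad 1+a_ls_l=\frac{\sin(3^{l+1}\vartheta)}{3\sin(3^l\vartheta)}, \tag{9}
$$
with quotients extended by continuity.

*Lower bound.* Given $X$, the estimator $h(\Sigma)\alpha$ is linear in $y$. Its loss depends on $(w_0,\xi)$ only through their second moments, so it is unchanged if $\pi$ is replaced by the point mass at $\bar\tau$. For that problem the posterior mean is $h_*(\Sigma)\alpha$, with $h_*(s)=1/(s+\bar\tau)$. Thus no GD++ model and no constant ridge estimator does better than $h_*$.

*Upper bound on an interval.* Fix $S>0$. We first show that GD++ filters approximate $h_*$ uniformly on $[0,S]$. By (8) and the mean value theorem, it suffices to approximate $R_*(s)=\bar\tau/(s+\bar\tau)$ in $C^1[0,S]$. Approximate $\log R_*$ in $C^1$ by a polynomial $p$ with $p(0)=0$, say of degree $N$.

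For small $t>0$, Lemma A.4 gives numbers $c_i=O(t^{1-N})$ with $\sum_{i<N}c_i\varphi_i(u)\equiv t\,p(u/t)$ modulo $u^{N+1}$. Then
$$
\sum_{i<N}c_i\,\varphi_i(ts)/t=p(s)+O(t)
$$
coefficientwise. For each $i<N$ in turn, use $k$ layers $(0,c_i/k,0)$ and then one layer $(t,0,0)$. This gives $R(s)=\prod_i\big(1+c_i\varphi_i(ts)/(tk)\big)^k$. Letting $k\to\infty$ and then $t\to0$, we obtain $e^p$ as a limit in $C^1[0,S]$.

*Upper bound in expectation.* Let $h$ be any GD++ filter. Precede its layers by $k$ layers of the schedule (9), with $\Lambda=9^kS$ and $b_l=0$. The filter becomes
$$
h(\psi_k(s))\,\frac{\psi_k(s)}{s},\qquad \psi_k(s)=S\,\mathsf T_{3^k}\big(\sqrt{s/\Lambda}\big)^2,
$$
where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. By (9), $\psi_k$ converges pointwise to $\psi(s)=S\sin^2\sqrt{s/S}$.

For $s\le\Lambda$, (9) gives $\psi_k(s)\le s$. For $u\ge1$, we have $\mathsf T_m(u)\le(2u)^m\le e^{um}$. Hence $0\le\psi_k(s)\le se^{2\sqrt{s/S}}$ for all $s\ge0$ and all $k$. The implicit weights are thus bounded by $Ce^{C\|X\|}\|\alpha\|\in L^2$, uniformly in $k$. By dominated convergence, the estimator with filter $h(\psi(s))\psi(s)/s$ lies in the $L^2$ closure of GD++.

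Since $0\le\psi(s)\le\min(s,S)$, we may let $h\to h_*$ uniformly on $[0,S]$. The resulting filters are bounded by $1/\bar\tau$ and tend pointwise to $h_*$ as $S\to\infty$. So $h_*(\Sigma)\alpha$ lies in the closure too.

*Strict gap.* The ridge estimator takes the same value at the matrices $G_1,G_2$ of Section A.6, so it differs from $w_B$ at one of them. Both estimators are continuous there, and $(X,y)$ has a positive density. By (3), the excess loss is positive. ∎

### A.8 Proof of Theorem 5.4

For the upper bound, use the schedule (9) with $b_l=a_l$. The product in (8) telescopes:
$$
R(s)=\frac{\sin(3^L\vartheta)}{3^L\sin\vartheta},\qquad\text{so}\qquad |R(s)|\le\frac{\sqrt\kappa}{3^L}\quad\text{on }[\Lambda/\kappa,\Lambda].
$$
Since $w-w^*=-R(\Sigma)w^*$, the bound follows.

For the lower bound, let $G_0$ have $\Sigma=I$, $\alpha=\delta_1$ and $\lambda=1$. Every $sG_0$ with $s>0$ has $w^*=\delta_1$. By Theorem 4.1(a), $r(s)=1-\langle w(sG_0),\delta_1\rangle$ is a polynomial of degree at most $N=(3^L-1)/2$ with $r(0)=1$. Accuracy requires $|r|\le\epsilon$ on $[\Lambda/\kappa,\Lambda]$.

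A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\mathsf T_N|$ at real points outside that interval. Therefore
$$
1\le\epsilon\,\mathsf T_N\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\epsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^N\le\epsilon\exp\Big(\frac{2N}{\sqrt\kappa-1}\Big).
$$
Hence $3^L\ge2N\ge(\sqrt\kappa-1)\ln(1/\epsilon)$. ∎
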